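\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Differences of Bin Averages: \\
A Short Proof that the Chi-Squared Test is Minimax Rate-Optimal in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro, Pelletier and Saligrama, extending work of Ingster, showed that the minimax $L^2$ separation rate for comparing two $s$-H\"older densities on $[0,1]^d$ from samples of size $m$ is $m^{-2s/(4s+d)}$, and that the chi-squared test attains it.
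We give a short, self-contained proof for the same test, with the same bins and critical value, and for all $s$, $d$ and $m$.
The main difficulty is to show that binning retains the signal when $s>1$.
This has been done by piecewise polynomial approximation and a compactness argument.
We use instead the fact that a finite difference of bin averages is an average of a derivative, after which the mean value theorem suffices.
The variance of the statistic is bounded by removing one observation, with no covariance calculations.
The constants in the resulting risk bound are explicit and, for fixed $s$, grow at most polynomially with the dimension.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_m$ are drawn from a density $f$ on $[0,1]^d$, that $Y_1,\dots,Y_n$ are drawn from a density $g$, and that we must decide whether $f=g$.
The chi-squared test cuts the cube into $\kappa^d$ equal bins and compares the two vectors of counts.
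Arias-Castro, Pelletier and Saligrama \cite{APS} proved that, for densities of H\"older smoothness $s$ and a suitable $\kappa$, this test detects an $L^2$ discrepancy of order $(m\wedge n)^{-2s/(4s+d)}$, and that no test does better.
The one-sample case in dimension one is due to Ingster \cite{Ing}.
The lower bound follows from a short second moment calculation.
Most of the work lies in the upper bound, and our purpose is to simplify that part.

\subsection{The literature}

The analysis of the test has a deterministic step and a probabilistic step, and we review them in turn.

\subsubsection{Bounds on the binned signal}

Let $h=f-g$, and let $\bar h$ be obtained by replacing $h$, on each bin, with its average over that bin.
One needs an inequality of the form
\begin{equation}\label{goal}
\|h\|_2 \le \text{const}\cdot\big(\|\bar h\|_2+\kappa^{-s}\big).
\end{equation}
In dimension one it goes back to \cite{Ing}.
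Another univariate proof is given in \cite[Proposition 2.16]{IS}, a reference we know through the account in \cite[Appendix H]{KMWB}.
In arbitrary dimension it is Lemma 3 of \cite{APS}.
There, the bins are grouped into a second, coarser partition, and $h$ is replaced by a Taylor polynomial on each coarse block.
A compactness argument shows that averaging over a fine enough partition retains a fixed fraction of the norm of every polynomial of bounded degree, and the conclusion is then transferred back to $h$.
The later treatments we know of either quote this lemma, as do Gerber, Han and Polyanskiy \cite{GHP}, or adapt its blockwise polynomial proof, as Kim \cite[Lemma S.6]{Kim} recently did for the $L^1$ norm.
Analogous estimates with point values in place of averages are known in numerical analysis as sampling inequalities \cite{NWW}.

One can avoid \eqref{goal} by changing the test.
For example, Li and Yuan \cite{LY} obtain the same rate with Gaussian kernels over Sobolev classes on $\mathbb{R}^d$.
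Such results do not cover the chi-squared test.

\subsubsection{Bounds on the variance}

In \cite[Lemma 2]{APS} the statistic is written in terms of three sums of collision indicators.
Five variances and covariances are computed by cases and then recombined so that their leading terms cancel.
Closely related statistics have been analyzed under Poisson sampling \cite{CDVV}, by direct expansion \cite{DGPP}, and through the variance formula for two-sample $U$-statistics \cite{KBW}.
We use the Efron--Stein inequality \cite{ES}.
This idea is not new in distribution testing: Paninski \cite{Pan} applied it to a coincidence statistic, and De Palma, Fanizza, Mowry and O'Donnell \cite{DFMO} observed that it simplifies variance calculations for statistics of chi-squared type.

\subsection{The effect of binning}\label{sec:idea}

When $s\le1$ we have $\|h-\bar h\|_2=O(\kappa^{-s})$, and \eqref{goal} is the triangle inequality.
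When $s>1$ this reasoning fails, since $\|h-\bar h\|_2$ is of order $1/\kappa$ even for a linear function.
However, a slope that is erased within one bin reappears in the difference between neighboring bins.

To see how this helps, take $d=1$ and $s=2$, with $h'$ Lipschitz with constant $L$.
Consider two adjacent bins whose averages are at most $A$ in absolute value.
The difference of these averages, multiplied by $\kappa$, is a weighted average of $h'$.
Hence $|h'|\le 2\kappa A$ somewhere in the two bins, and so $|h'|\le 2\kappa A+2L/\kappa$ throughout.
As $h$ attains its average on each bin, we get $|h|\le 3A+2L\kappa^{-2}$ on both.
Squaring and summing over the bins gives \eqref{goal}.
The same reasoning works for all $s$ and $d$.

\subsection{Our contribution}

We prove Theorems 1--4 of \cite{APS}, and we keep their numbering.
\begin{itemize}
\item {\em Binning without polynomials.}
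We derive \eqref{goal} from one finite difference identity and the mean value theorem (Section~\ref{sec:approx}).
The Taylor approximation, the coarse partition and the compactness lemma are no longer needed, and the constant is explicit.
The device of bounding a derivative at one point by a difference quotient, and then absorbing its oscillation, is borrowed from the classical proofs of interpolation inequalities in H\"older spaces \cite[Section 6.8]{GT}.
What we add is to apply it to bin averages, for derivatives of all orders at once.
\item {\em One moment bound.}
Removing one observation bounds the variance of the statistic in terms of its own mean (Section~\ref{sec:moment}).
The resulting inequality controls both types of error, for one sample and for two.
\item {\em A complete account.}
We include the lower bound so that the minimax rate is established in full.
That argument is Ingster's, as extended in \cite{APS}, and we claim no novelty for it.
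\end{itemize}
The extensions in \cite{APS} to low intrinsic dimension and to unknown smoothness are not revisited here.

\subsection{Notation}

For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell^1$ norms, and the $e_i$ form the standard basis.
For functions on $[0,1]^d$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms.
For an integer $\kappa\ge1$ and $k\in[\kappa]^d=\{1,\dots,\kappa\}^d$, the bins and bin averages are
\[
H_k=\prod_{i=1}^d\Big(\frac{k_i-1}{\kappa},\frac{k_i}{\kappa}\Big],
\qquad
\bar h_k=\kappa^d\int_{H_k}h,
\qquad\text{so that}\quad
\|\bar h\|_2^2=\kappa^{-d}\sum_k\bar h_k^2 .
\]
Throughout, $s>0$, $r$ is the integer with $r<s\le r+1$, and $\rho_m=m^{-2s/(4s+d)}$.

\section{The one-sample goodness-of-fit problem}

Here the data are $X_1,\dots,X_m$, IID with density $f$ on $[0,1]^d$.
The null hypothesis is $f=1$ and the alternative is $\|f-1\|_2\ge\eps$.

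\subsection{Risk and minimax lower bound}

The H\"older class $\cH_s^d(L)$ consists of the $r$ times continuously differentiable functions $h$ on $[0,1]^d$ such that\footnote{Measuring the array of partial derivatives in another norm changes the constants $c$ and $c_2$ below by factors depending on $(s,d)$. It does not affect $c_1$, which only uses the bound $\|f\|_\infty\le L$.}
\begin{align}
\|\partial^\alpha h\|_\infty&\le L &&\text{for } |\alpha|\le r, \label{bounded}\\
|\partial^\alpha h(x)-\partial^\alpha h(y)|&\le L\|x-y\|^{s-r} &&\text{for } |\alpha|=r \text{ and } x,y\in[0,1]^d. \label{holder}
\end{align}
We assume $L>1$.
This is implicit in \cite{APS}, since otherwise the class contains at most one density and there is nothing to test.
A test is a measurable function $\phi$ of the data with values in $[0,1]$, and its risk is
\[
R_\eps^{(m)}(\phi)=\E_1[\phi]+\sup\big\{\E_f[1-\phi] : \|f-1\|_2\ge\eps\big\}.
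\]
Here and below, such suprema range over the densities in $\cH_s^d(L)$, and an empty supremum is zero.

\begin{thm}\label{thm:lower1}
There is $c=c(s,d,L)>0$ such that $R_\eps^{(m)}(\phi)\ge1/2$ for every test $\phi$ whenever $0<\eps\le c\rho_m$.
\end{thm}

\subsection{The chi-squared test}

Let $M_k$ be the number of $X_i$ that fall in $H_k$, and set
\begin{equation}\label{kappa}
\Gamma_\kappa^{\rm one}=\sum_{k\in[\kappa]^d}(M_k-m\kappa^{-d})^2,
\qquad
\kappa=\lfloor m^{2/(4s+d)}\rfloor .
\end{equation}
The upper bounds hold with the constants
\begin{equation}\label{constants}
c_1=101L,\qquad c_2=2C(1+2^sL),\qquad\text{where}\quad C=2\big(4d(r+1)\big)^s(2d+1)^{r/2}.
\end{equation}

\begin{thm}\label{thm:chi1}
Let $m\ge1$ and $a\ge1$, and take $\kappa$ as in \eqref{kappa}.
The test $\phi=\IND{\Gamma_\kappa^{\rm one}>m+am\kappa^{-d/2}}$ satisfies
\[
R_\eps^{(m)}(\phi)\le c_1/a^2\quad\text{whenever}\quad \eps\ge c_2\,a\,m^{-2s/(4s+d)}.
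\]
\end{thm}

\section{The two-sample goodness-of-fit problem}

We now also observe $Y_1,\dots,Y_n$, IID with density $g$ and independent of the first sample.
Both densities are unknown.
The null hypothesis is $f=g$ and the alternative is $\|f-g\|_2\ge\eps$.

\subsection{Risk and minimax lower bound}

The null hypothesis being composite, the risk becomes
\[
R_\eps^{(m,n)}(\phi)=\sup_f\E_{f,f}[\phi]+\sup\big\{\E_{f,g}[1-\phi] : \|f-g\|_2\ge\eps\big\}.
\]

\begin{thm}\label{thm:lower2}
With $c$ as in Theorem~\ref{thm:lower1}, $R_\eps^{(m,n)}(\phi)\ge1/2$ for every test $\phi$ whenever $0<\eps\le c\rho_{m\wedge n}$.
\end{thm}

\subsection{The chi-squared test}

As in \cite{APS} we take $m=n$.
Unequal samples can be truncated to size $m\wedge n$, which still matches Theorem~\ref{thm:lower2}.
Let $N_k$ be the number of $Y_j$ that fall in $H_k$, and set
\[
\Gamma_\kappa=\sum_{k\in[\kappa]^d}(M_k-N_k)^2 .
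\]
The main result is the following.

\begin{thm}\label{thm:chi2}
Let $m\ge1$ and $a\ge1$, and take $\kappa$ as in \eqref{kappa}.
The test $\phi=\IND{\Gamma_\kappa>2m+am\kappa^{-d/2}}$ satisfies
\[
R_\eps^{(m,m)}(\phi)\le c_1/a^2\quad\text{whenever}\quad \eps\ge c_2\,a\,m^{-2s/(4s+d)}.
\]
\end{thm}

\section{Proofs}

\subsection{Proof of Theorems \ref{thm:lower1} and \ref{thm:lower2}}

Fix a smooth function $\psi$ on $\mathbb{R}^d$, supported in $(-1,0)^d$, with $\int\psi=0$ and $\int\psi^2=1$.
Let $K\ge1$ bound its partial derivatives of orders $0,\dots,r+1$, and set $c=\min(1,L-1)/(2^{s+1}dK)$.
In this proof only, take $\kappa=\lceil m^{2/(4s+d)}\rceil$.
Then $\eps\le c\rho_m$ implies
\begin{equation}\label{small}
\eps\le 2^sc\,\kappa^{-s}\qquad\text{and}\qquad m^2\eps^4\le\kappa^d .
\end{equation}
For a vector of signs $\omega=(\omega_k)$, define
\[
f_\omega(x)=1+\eps\sum_{k\in[\kappa]^d}\omega_k\,\psi(\kappa x-k).
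\]
The $k$th term is supported in the interior of $H_k$.
Hence $\int f_\omega=1$, $\|f_\omega-1\|_2=\eps$, and
\[
\|\partial^\alpha(f_\omega-1)\|_\infty\le \eps K\kappa^{|\alpha|}\le\frac{\min(1,L-1)}{2d}\,\kappa^{|\alpha|-s},\qquad |\alpha|\le r+1 .
\]
This gives $f_\omega\ge0$ and \eqref{bounded}.
It also gives \eqref{holder}, because the bounds at orders $r$ and $r+1$ yield, for $|\alpha|=r$,
\[
|\partial^\alpha f_\omega(x)-\partial^\alpha f_\omega(y)|\le\kappa^{r-s}\min(1,\kappa\|x-y\|)\le\|x-y\|^{s-r}.
\]
So each $f_\omega$ belongs to the alternative.

Let $\omega,\omega'$ be independent and uniformly distributed.
The likelihood ratio of the mixture over $\omega$ to the null is $W=\E_\omega\prod_{i}f_\omega(X_i)$.
Since $0\le\int f_\omega f_{\omega'}=1+\eps^2\kappa^{-d}\langle\omega,\omega'\rangle$, the inequalities $1+u\le e^u$ and $\cosh u\le e^{u^2/2}$, together with \eqref{small}, give
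\[
\E_1[W^2]=\E_{\omega,\omega'}\Big(\int f_\omega f_{\omega'}\Big)^m
\le\cosh(m\eps^2\kappa^{-d})^{\kappa^d}
\le\exp\big(\tfrac12m^2\eps^4\kappa^{-d}\big)<2 .
\]
Thus $\E_1|W-1|\le1$, and the risk of any test $\phi$ is at least
\[
\E_1[\phi+W(1-\phi)]\ge\E_1[\min(1,W)]=1-\tfrac12\E_1|W-1|\ge\tfrac12 .
\]
For two samples, assume $m\le n$ by symmetry, and compare the pair $(1,1)$ with the mixture of the pairs $(f_\omega,1)$.
The likelihood ratio is again $W$, so the same bound holds. \qed

\subsection{The chi-squared test}\label{sec:moment}

Let $p$ and $q$ be distributions on a finite set.
Let $M$ and $N$ be the count vectors of independent samples of size $m$ from $p$ and from $q$.
To treat both problems together, put
\[
(S,t)=(M-mq,\ m)\quad\text{for one sample},\qquad (S,t)=(M-N,\ 2m)\quad\text{for two samples}.
\]
In either case $T=\|S\|^2$ is a function of $t$ independent observations $Z_1,\dots,Z_t$, and the signal is
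\[
\Delta=\|\E S\|^2=m^2\|p-q\|^2 .
\]

Write $\E^{(i)}$ and $\Var^{(i)}$ for the mean and variance given all the observations except $Z_i$.
The Efron--Stein inequality \cite{ES} states that any square-integrable function $T$ of independent variables satisfies
\begin{equation}\label{ES}
\Var(T)\le\sum_{i=1}^t\E\big[\Var^{(i)}(T)\big].
\end{equation}
(Indeed, $T-\E T$ is the sum of the orthogonal martingale increments $\E[T-\E^{(i)}T\mid Z_1,\dots,Z_i]$, and Jensen's inequality applies to each.)

\begin{lem}\label{lem:moment}
If all the entries of $p$ and $q$ are at most $\eta$, then
\[
\E\big[(T-t-\Delta)^2\big]\le\eta t\,(17t+8\Delta).
\]
\end{lem}

\begin{proof}
Summing binomial variances gives $\E T=\Delta+t-\beta$, where $\beta=m\|p\|^2$ for one sample and $\beta=m\|p\|^2+m\|q\|^2$ for two.
Both $\|p\|^2$ and $\|q\|^2$ are at most $\min(1,\eta)\le\sqrt\eta$, so $\beta^2\le\eta t^2$.

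Fix $i$ and write $S=S'\pm e_{Z_i}$, where the sign is determined by the sample containing $Z_i$, and $S'$ depends only on the other observations.
Then $T=\|S'\|^2+1\pm2S'_{Z_i}$, so that
\[
\Var^{(i)}(T)\le4\sum_k\P(Z_i=k)(S'_k)^2\le4\eta\|S'\|^2\le8\eta(T+1).
\]
By \eqref{ES}, $\Var(T)\le8\eta t(\E T+1)\le8\eta t(\Delta+2t)$.
Adding $\beta^2$ completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:chi1} and \ref{thm:chi2}}

We use the following form of \eqref{goal}, which is proved in Section~\ref{sec:approx}.

\begin{lem}\label{lem:approx}
With $C$ as in \eqref{constants}, every $h\in\cH_s^d(L)$ and every integer $\kappa\ge1$ satisfy
\[
\|h\|_2\le C\big(\|\bar h\|_2+L\kappa^{-s}\big).
\]
\end{lem}

Let $p_k=\int_{H_k}f$ and $q_k=\int_{H_k}g$, with $g=1$ in the one-sample problem, and put $\sigma=m\kappa^{-d/2}$.
In the notation of Section~\ref{sec:moment}, both tests reject when $T>t+a\sigma$.
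Lemma~\ref{lem:moment} applies with $\eta=L\kappa^{-d}$.
As $t\le2m$, $\eta m^2=L\sigma^2$ and $\eta m\le L\sigma$, it gives
\begin{equation}\label{mse}
\E\big[(T-t-\Delta)^2\big]\le L(68\sigma^2+16\sigma\Delta).
\end{equation}

Under the null hypothesis $\Delta=0$.
By \eqref{mse} and Markov's inequality, the test rejects with probability at most $68L/a^2$.

Under the alternative, $h=f-g$ belongs to $\cH_s^d(2L)$ and $\|h\|_2\ge c_2a\rho_m$.
The choice \eqref{kappa} ensures that $\kappa^{-s}\le2^s\rho_m$ and $\sigma\rho_m^2\ge1$.
By Lemma~\ref{lem:approx} and $a\ge1$,
\[
\|\bar h\|_2\ge 2(1+2^sL)a\rho_m-2L\kappa^{-s}\ge2a\rho_m .
\]
Since $\bar h_k=\kappa^d(p_k-q_k)$, it follows that $\Delta=\sigma^2\|\bar h\|_2^2\ge4a^2\sigma$.
In particular $a\sigma\le\Delta/2$, so the test can accept only if $|T-t-\Delta|\ge\Delta/2$.
By \eqref{mse} and Markov's inequality, this has probability at most
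\[
4L\Big(\frac{68\sigma^2}{\Delta^2}+\frac{16\sigma}{\Delta}\Big)\le\frac{17L}{a^4}+\frac{16L}{a^2}\le\frac{33L}{a^2}.
\]
The two bounds add up to $101L/a^2$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}\label{sec:approx}

If $\kappa\le2r$, then $\|h\|_2\le L\le(2r)^sL\kappa^{-s}\le CL\kappa^{-s}$.
So assume $\kappa>2r$ and fix a bin $H_k$.
Along each axis there are at least $r$ further bins on one side of $H_k$.
After reflecting some coordinates, we may therefore assume that $[0,1]^d$ contains the cube
\[
Q=\prod_{i=1}^d\Big[\frac{k_i-1}{\kappa},\frac{k_i+r}{\kappa}\Big].
\]
Let $A_k=\max\{|\bar h_l| : l\in[\kappa]^d,\ \|l-k\|_1\le r\}$, a quantity that the reflections do not change.

\medskip\noindent{\em Each derivative is controlled somewhere in $Q$.}
Let $D_ih(x)=\kappa\,[h(x+e_i/\kappa)-h(x)]$, and let $\partial^\alpha=\partial_{i_1}\cdots\partial_{i_j}$ with $0\le j\le r$.
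For $x\in H_k$, applying the fundamental theorem of calculus $j$ times gives
\[
D_{i_1}\cdots D_{i_j}h(x)=\int_{[0,1]^j}\partial^\alpha h\Big(x+\frac{u_1e_{i_1}+\dots+u_je_{i_j}}{\kappa}\Big)\,{\rm d}u ,
\]
where both sides are $h(x)$ if $j=0$.
Average this identity over $x\in H_k$.
The left side becomes $\kappa^j$ times a signed sum of $2^j$ bin averages $\bar h_l$, each with $\|l-k\|_1\le j$.
The right side becomes an average of values taken by $\partial^\alpha h$ on $Q$, and by the intermediate value theorem it is itself such a value.
Hence there is $\xi_\alpha\in Q$ with
\begin{equation}\label{somewhere}
|\partial^\alpha h(\xi_\alpha)|\le(2\kappa)^{|\alpha|}A_k .
\end{equation}

\medskip\noindent{\em Each derivative is controlled everywhere in $Q$.}
Let $\lambda=2d(r+1)/\kappa$, which is twice the $\ell^1$ diameter of $Q$, and choose $(\alpha,x)$ attaining
\[
B=\max_{|\alpha|\le r}\ \max_{x\in Q}\ \lambda^{|\alpha|}|\partial^\alpha h(x)| .
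\]
If $|\alpha|<r$, the first partial derivatives of $\lambda^{|\alpha|}\partial^\alpha h$ are bounded on $Q$ by $B/\lambda$.
Since $\|x-\xi_\alpha\|_1\le\lambda/2$, we get
\[
\lambda^{|\alpha|}\,|\partial^\alpha h(x)-\partial^\alpha h(\xi_\alpha)|\le
\begin{cases}
B/2 & \text{if } |\alpha|<r, \text{ by the mean value theorem},\\
L\lambda^s & \text{if } |\alpha|=r, \text{ by \eqref{holder}}.
\end{cases}
\]
In either case \eqref{somewhere} gives $B\le(2\kappa\lambda)^rA_k+B/2+L\lambda^s$, where $2\kappa\lambda=4d(r+1)$.
Therefore
\begin{equation}\label{everywhere}
\sup_{H_k}|h|\le B\le2\big(4d(r+1)\big)^s\,\big(A_k+L\kappa^{-s}\big).
\end{equation}

\medskip\noindent{\em Summing over the bins.}
A given $l$ is within $\ell^1$ distance $r$ of at most $(2d+1)^r$ indices $k$, because $k-l$ is then a sum of $r$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$.
So
\[
\kappa^{-d}\sum_kA_k^2\le(2d+1)^r\,\|\bar h\|_2^2 .
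\]
The lemma follows from \eqref{everywhere} and the triangle inequality in $L^2$. \qed

\end{document}
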